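\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\sumi}{\sum_{i=1}^n}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Two Data Points Suffice to Characterize Bregman Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The information in a weighted data set can be measured by the Jensen gap of a convex function, or by the mean divergence of the data from their centroid.
Chodrow proved that these measures always agree only if the divergence is the Bregman divergence of that function.
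This note gives a proof consisting of one identity and one limit.
The proof uses only data sets with two points, and so it also establishes the theorem under a weaker hypothesis.
\end{abstract}

\maketitle

\section{Introduction}

Let $\cC \subseteq \R^\ell$ be convex, let $\cC_*$ be its relative interior, and let $\phi:\cC\to\R$ be strictly convex and differentiable on $\cC_*$.
The \emph{Bregman divergence} of $\phi$ \cite{bregman} is the error in its first-order approximation:
\begin{align}
    d_\phi(\vx,\vy) = \phi(\vx)-\phi(\vy)-\nabla\phi(\vy)^T(\vx-\vy)\;, \qquad \vx\in\cC,\ \vy\in\cC_*\;. \label{eq:bregman}
\end{align}
If $\cC$ has empty interior, derivatives are taken within its affine hull.
The most familiar cases are the following.
\begin{itemize}
    \item On $\R^\ell$, the choice $\phi(\vx)=\norm{\vx}^2$ yields the squared distance $\norm{\vx-\vy}^2$.
    \item On the probability simplex, the choice $\phi(\vx)=\sum_j x_j\log x_j$ yields the Kullback-Leibler divergence $\sum_j x_j\log(x_j/y_j)$.
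\end{itemize}

Several properties single out these divergences.
Under regularity assumptions, they are the losses for which the conditional expectation is an optimal predictor \cite{bgw} and, up to a change of variables, the losses with a clean bias-variance decomposition \cite{heskes}.
Chodrow \cite{chodrow} characterized them by the agreement of two measures of information.
His proof, the only earlier one we have seen, shows through four lemmas that $d(\cdot,\vy)-\phi$ is affine for any divergence $d$ producing this agreement.
It then identifies the affine function using a first-order optimality condition.\footnote{Our comparisons and lemma numbers refer to the January 2025 arXiv version of \cite{chodrow}. We have not consulted the later journal version.}

In this note, we prove Chodrow's theorem without the affineness step.
Nonnegativity of $d$ gives the bound $d\le d_\phi$ directly, and agreement of the two informations leaves no room for this bound to be strict.

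\section{Two Informations and Their Equivalence}

We use the definitions of \cite{chodrow}.
Fix $n\ge2$, and let $\Delta_n$ denote the probability vectors of length $n$.
A data set consists of weights $\mu\in\Delta_n$ and points $\mX=(\vx_1,\ldots,\vx_n)\in\cC^n$, and its centroid is $\vy=\sumi\mu_i\vx_i$.
Smaller data sets are included by setting some weights to zero.

\begin{definition}[Jensen Gap Information]
The \emph{Jensen gap information} of a data set with centroid $\vy$ is
\begin{align*}
    I_\phi(\mu,\mX)=\sumi\mu_i\phi(\vx_i)-\phi(\vy)\;.
\end{align*}
\end{definition}

\begin{definition}[Divergence Information]
A \emph{divergence} is a function $d:\cC\times\cC_*\to[0,\infty)$ that vanishes exactly when its arguments coincide.
The \emph{divergence information} of a data set with centroid $\vy\in\cC_*$ is
\begin{align*}
    I_d(\mu,\mX)=\sumi\mu_i\,d(\vx_i,\vy)\;.
\end{align*}
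\end{definition}

Divergences defined on all of $\cC\times\cC$, as in \cite{chodrow}, are covered by restriction.

\begin{definition}[Information Equivalence]
The pair $(\phi,d)$ has the \emph{information equivalence property} if
\begin{align}
    I_d(\mu,\mX)=I_\phi(\mu,\mX) \label{eq:equivalence}
\end{align}
for every data set whose centroid lies in $\cC_*$.
\end{definition}

One direction of the characterization is due to Banerjee et al.\ \cite{bmdg}.

\begin{lemma}\label{lm:forward}
The pair $(\phi,d_\phi)$ has the information equivalence property.
\end{lemma}

Indeed, when \eqref{eq:bregman} is averaged over the data, the gradient term drops out because $\sumi\mu_i(\vx_i-\vy)=0$.
For the two examples above, the lemma equates the two usual formulas for variance and for mutual information, respectively.
We now turn to the converse.

\section{Main Result}

\begin{theorem}[Chodrow \cite{chodrow}]\label{thm:main}
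Let $d$ be a divergence such that $(\phi,d)$ has the information equivalence property.
Then $d(\vx,\vy)=d_\phi(\vx,\vy)$ for all $\vx\in\cC$ and $\vy\in\cC_*$.
\end{theorem}

\begin{proof}
Fix $\vy\in\cC_*$ and let $\vx\in\cC$.
Since $\vy$ is in the relative interior, the point $\vz_t=\vy-t(\vx-\vy)$ lies in $\cC$ for all small $t>0$.
The points $\vx$ and $\vz_t$, with weights $\frac{t}{1+t}$ and $\frac{1}{1+t}$, have centroid $\vy$.
Multiplying \eqref{eq:equivalence} for this data set by $1+t$ gives
\begin{equation}\label{eq:key}
\begin{aligned}
    t\,d(\vx,\vy)+d(\vz_t,\vy) &= t\,\phi(\vx)+\phi(\vz_t)-(1+t)\,\phi(\vy)\\
    &= t\,d_\phi(\vx,\vy)+d_\phi(\vz_t,\vy)\;,
\end{aligned}
\end{equation}
where the second equality follows from \eqref{eq:bregman} and $t(\vx-\vy)+(\vz_t-\vy)=0$.

Now $d(\vz_t,\vy)\ge0$, while $d_\phi(\vz_t,\vy)=o(t)$ by the definition of the derivative of $\phi$ at $\vy$.
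Dividing \eqref{eq:key} by $t$ and letting $t\downarrow0$ therefore gives $d(\vx,\vy)\le d_\phi(\vx,\vy)$.
Since $\vx\in\cC$ was arbitrary, we also have $d(\vz_t,\vy)\le d_\phi(\vz_t,\vy)$.
If either inequality were strict, \eqref{eq:key} would fail.
Hence $d(\vx,\vy)=d_\phi(\vx,\vy)$.
\end{proof}

\section{Discussion}

The ingredients of the proof have precedents.
The weights $\frac{t}{1+t}$ and $\frac{1}{1+t}$ appear in \cite[Lemma 4]{chodrow}, where they are used to prove homogeneity.
The second equality in \eqref{eq:key} is the two-point case of the calculation in \cite{bmdg}.
The limit is a variant, with the centroid held fixed, of the known fact that a Bregman divergence is a limit of rescaled two-point Jensen gaps \cite{nb}.
Our contribution is to take this limit as a one-sided bound and then return to the same identity to obtain equality.

The argument needs less than Theorem~\ref{thm:main} assumes.
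It invokes \eqref{eq:equivalence} only for two-point data sets, and it uses neither the convexity of $\phi$ nor any condition on where $d$ vanishes.
Moreover, the bound $d\le d_\phi$ requires only $I_d\le I_\phi$.
Together with Lemma~\ref{lm:forward}, this shows that $d_\phi$ is the pointwise largest divergence whose information never exceeds the Jensen gap.

Nonnegativity of $d$, on the other hand, cannot be dropped.
On $\cC=\R^2$, set $g(\vv)=v_1^3/\norm{\vv}^2$ and $g(0)=0$.
Then $g(c\vv)=c\,g(\vv)$ for every real $c$, so $g$ averages to zero over any two-point data set with centroid $0$.
The function $d(\vx,\vy)=d_\phi(\vx,\vy)+g(\vx-\vy)$ thus satisfies \eqref{eq:equivalence} for all two-point data sets, although it differs from $d_\phi$.
Since $g$ is not affine, the example also shows that the two-point identities alone cannot yield the affineness step of \cite{chodrow}.
Two points suffice here because nonnegativity is used at the start of the argument.

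\begin{thebibliography}{9}

\bibitem{bgw}
A.~Banerjee, X.~Guo, and H.~Wang.
On the optimality of conditional expectation as a Bregman predictor.
\emph{IEEE Transactions on Information Theory}, 51(7):2664--2669, 2005.

\bibitem{bmdg}
A.~Banerjee, S.~Merugu, I.~Dhillon, and J.~Ghosh.
Clustering with Bregman divergences.
In \emph{Proceedings of the 2004 SIAM International Conference on Data Mining}, pages 234--245, 2004.

\bibitem{bregman}
L.~M. Bregman.
The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming.
\emph{USSR Computational Mathematics and Mathematical Physics}, 7(3):200--217, 1967.

\bibitem{chodrow}
P.~S. Chodrow.
Equivalence of informations characterizes Bregman divergences.
arXiv:2501.02104, 2025. Journal version in \emph{Entropy}, 2025.

\bibitem{heskes}
T.~Heskes.
Bias-variance decompositions: the exclusive privilege of Bregman divergences.
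arXiv:2501.18581, 2025.

\bibitem{nb}
F.~Nielsen and S.~Boltz.
The Burbea-Rao and Bhattacharyya centroids.
\emph{IEEE Transactions on Information Theory}, 57(8):5455--5466, 2011. arXiv:1004.5049.

\end{thebibliography}

\end{document}
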